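# Distributing Quasiconvex Criteria to Make a System of r Vector Optimization Problems Solvable: The Threshold to within 4r

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many continuous quasiconvex criteria on a compact convex subset of $\mathbb R^d$ guarantee that they can be distributed among $r$ vector optimization problems with a common weakly efficient point. We show that $r(d+1)-1$ criteria always suffice. If $r$ is a prime power, the exact number is Tverberg's number $(r-1)(d+1)+1$. Our main result is that, if $r$ is not a prime power and $d\ge4$, then $r(d-3)$ criteria do not suffice, even when they are strongly convex polynomials. The threshold is thus determined to within $4r$ in every dimension. Applications are given to vector variational inequalities and to the topological Tverberg problem.

**Key Words.** System of vector optimization problems, vector equilibrium problems, weak efficiency, Tverberg partitions, étale cohomology.

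## 1. Introduction and Preliminaries

In 2000, Ansari, Schaible, and Yao (Ref. 1) posed the system of vector optimization problems, in which one point must be weakly efficient for several vector functions at once. Their existence theorems for it assume, at every $x$, an inequality $\varphi_i(y)-\varphi_i(x)\geqslant T_i(y_i-x_i)$ for all $y$ in a product set. Taking $y_i=x_i$ and exchanging $x$ and $y$ shows that $\varphi_i$ then depends on $x_i$ alone. When the objectives share their variables, a prescribed system need not have a solution.

We therefore ask whether the system can be made solvable by choosing which decision maker receives which criteria. For squared Euclidean distances to given points, weakly efficient sets are convex hulls, and Tverberg's theorem (Ref. 2) gives the answer. Distances to hyperplanes correspond to the partition theorems of Karasev (Ref. 3) and of Schnider and Soberón (Ref. 4). For general convex preferences, Greenberg (Ref. 5) obtained an analogue of the centerpoint theorem, which does not provide a partition.

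The question is related to the topological Tverberg problem. There, Tverberg's number is correct for prime powers (Refs. 6–7), and it fails in high dimensions for all other $r$ (Refs. 8–10). The strongest published counterexamples known to us are those of Avvakumov, Karasev, and Skopenkov (Ref. 11). They are general continuous maps, and their number of vertices falls short of $rd$ by about $rd/(r+1)$.

Section 2 gives upper bounds in the setting of equilibrium problems. Section 3 contains the main construction, which uses convex polynomials and falls short of $rd$ by only $3r$. Section 4 gives applications.

Throughout, $r\ge2$, $d\ge1$, and $[N]=\{1,\dots,N\}$. Let $K\subset\mathbb R^d$ be nonempty, compact, and convex. Given $\varphi_1,\dots,\varphi_N:K\to\mathbb R$ and a partition of $[N]$ into nonempty sets $I_1,\dots,I_r$, we seek $\bar x\in K$ such that, for each $k\in[r]$,
$$\text{(SVOP)}\qquad \big(\varphi_j(y)-\varphi_j(\bar x)\big)_{j\in I_k}\notin-\operatorname{int}\mathbb R_+^{I_k},\qquad\text{for all }y\in K.$$
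After repeating components, all $r$ problems have the same ordered value space, as in Ref. 1.

We call the family *$r$-solvable* if (SVOP) has a solution for some partition. Enlarging a group preserves weak efficiency, so it is enough to find $r$ disjoint nonempty groups. Let $T(r,d)$ be the least $N$ such that every family of $N$ continuous quasiconvex functions on every such $K$ is $r$-solvable.

**Theorem 1.1.**

(i) For all $r$ and $d$, $\ (r-1)(d+1)+1\le T(r,d)\le r(d+1)-1$.

(ii) If $r$ is a prime power, then $T(r,d)=(r-1)(d+1)+1$.

(iii) If $r$ is not a prime power and $d\ge4$, then $T(r,d)>r(d-3)$.

The lower bounds hold already for polynomials that are strongly convex on $K$.

Part (iii) improves the lower bound in (i) when $d\ge4r$. For example,
$$T(5,1000)=4005,\qquad 5983\le T(6,1000)\le6005,\qquad T(7,1000)=6007,$$
whereas $5006$ squared distances suffice for $r=6$. We do not determine the exact value in case (iii).

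The upper bound in (i) uses Sarkaria's lifting (Ref. 12), and was suggested by the fixed-point approach to the colorful Carathéodory theorem in Ref. 13. Part (ii) adapts the Euler class method of Ref. 3 and is included for comparison. For (iii), we treat one prime at a time, as Özaydin did (Ref. 6). The new step is to reduce a complex hyperplane arrangement modulo a prime divisor of $r$, where its hyperplanes disappear. The use of étale cohomology and localization to construct continuous maps goes back to Quillen and Sullivan; see Ref. 14.

We now list the results that we use. The first is the usual consequence of the separation theorem.

**Lemma 1.1.** A point is weakly efficient for finitely many convex functions on $K$ if and only if it minimizes a convex combination of them.

The remaining lemmas are needed only in Section 3. For a field $\kappa$, let $\mathcal C^*(X;\kappa)$ be the $E_\infty$-algebra of cochains of a space $X$. Diagrams of spaces and of such algebras are taken in the corresponding $\infty$-categories. Thus, a *natural* map includes all coherence homotopies.

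**Lemma 1.2.** See Refs. 15–16. Let $X$ be simply connected, with finitely generated homology groups. Let $X_\kappa$ be the space of $E_\infty$-$\kappa$-algebra maps $\mathcal C^*(X;\kappa)\to\kappa$. The natural map $X\to X_\kappa$ is the rationalization if $\kappa=\mathbb Q$, and the $p$-completion if $\kappa=\overline{\mathbb F}_p$. On each homotopy group $\pi$, it induces $\pi\to\pi\otimes\mathbb Q$ and $\pi\to\pi\otimes\mathbb Z_p$, respectively.

**Lemma 1.3.** See Ref. 17. On the category of complex algebraic varieties $V$ for which every $H^i(V;\mathbb Q)$ is pure of weight $2i$, there is a natural equivalence of algebras $\mathcal C^*(V;\mathbb Q)\simeq H^*(V;\mathbb Q)$.

This applies to complements of finitely many complex affine hyperplanes. Indeed, their cohomology is generated by degree-one classes pulled back from $\mathbb C\setminus\{0\}$ by the defining affine functions (Ref. 18).

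We call a scheme *$p$-acyclic* if its étale cohomology with coefficients in $\mathbb F_p$ is $\mathbb F_p$, concentrated in degree zero.

**Lemma 1.4.** See Ref. 19 for (i)–(iii) and Ref. 20 for (iv).

(i) For a variety $V$ over $\overline{\mathbb Q}\subset\mathbb C$, the étale cochain algebra $R\Gamma(V,\mathbb F_p)$ is naturally equivalent to $\mathcal C^*(V(\mathbb C);\mathbb F_p)$.

(ii) Affine space over an algebraically closed field of characteristic different from $p$ is $p$-acyclic.

(iii) Let $R$ be a strictly henselian discrete valuation ring in which $p$ is invertible, and let $\Omega$ be an algebraic closure of its fraction field. If $\mathcal O$ is the strict local ring of a smooth $R$-scheme at a geometric point of the special fiber, then $\operatorname{Spec}(\mathcal O\otimes_R\Omega)$ is $p$-acyclic.

(iv) If $(A,\mathfrak a)$ is a henselian pair, then restriction from $\operatorname{Spec}A$ to $\operatorname{Spec}(A/\mathfrak a)$ is an isomorphism on the cohomology of every torsion étale sheaf.

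## 2. Existence Results

In this section, we assume one of the following conditions:

(a) $N\ge r(d+1)-1$;

(b) $r$ is a prime power and $N\ge(r-1)(d+1)+1$.

**Lemma 2.1.** Assume (a) or (b), and let $A_1,\dots,A_N:K\to\mathbb R^d$ be continuous. Then there exist $\bar x\in K$, $v\in\mathbb R^d$, and probability vectors $\lambda^1,\dots,\lambda^r\in\mathbb R^N$ with disjoint supports such that
$$\sum_j\lambda^k_jA_j(\bar x)=v\quad(k\in[r]),\qquad \langle v,y-\bar x\rangle\ge0\quad(y\in K).$$

**Proof.** Let $\Lambda$ be the set of nonnegative $N\times r$ matrices with total sum $1$ and at most one nonzero entry in each row. It is the join of $N$ sets of $r$ points, so it is $(N-2)$-connected. Put
$$E=\Big\{u\in(\mathbb R^{d+1})^r:\sum_ku_k=0\Big\},\qquad m=\dim E=(r-1)(d+1).$$
Write $\hat A_j=(A_j,1)$ and $v(x,\lambda)=\sum_{j,k}\lambda_{jk}A_j(x)$. Let $\Phi(x,\lambda)$ be the orthogonal projection of $\big(\sum_j\lambda_{jk}\hat A_j(x)\big)_{k\in[r]}$ onto $E$.

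It suffices to find $(x,\lambda)\in K\times\Lambda$ with
$$\Phi(x,\lambda)=0,\qquad\langle v(x,\lambda),y-x\rangle\ge0\quad(y\in K).\tag{1}$$
Indeed, each column of $\lambda$ then has sum $1/r$, and we may take $\lambda_j^k=r\lambda_{jk}$.

*Case (a).* Let $B$ be the unit ball of $E$, and fix $\varepsilon>0$. The space $K\times\partial B$ has dimension at most $d+m-1\le N-1$. Triangulate it so finely that each function
$$g_{jk}(x,u)=\langle u_k,\hat A_j(x)\rangle$$
varies by at most $\varepsilon$ on each simplex, and pass to the barycentric subdivision.

Give the barycenter $w$ of an $i$-dimensional simplex the label $j(w)=i+1\in[N]$. Since $\sum_kg_{jk}=0$, there is $k(w)$ with $g_{j(w)k(w)}(w)\ge0$. Send $w$ to the matrix unit in position $(j(w),k(w))$. The vertices of a simplex have distinct labels, so this defines a simplicial map $\lambda:K\times\partial B\to\Lambda$. It satisfies
$$\langle u,\Phi(x,\lambda(x,u))\rangle=\sum_{j,k}\lambda_{jk}(x,u)\,g_{jk}(x,u)\ge-\varepsilon.\tag{2}$$

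The space $K\times\partial B$ is homotopy equivalent to a sphere of dimension $m-1\le N-2$. Hence $\lambda$ is null-homotopic, and it extends continuously to $K\times B$.

By the Hartman–Stampacchia theorem, the variational inequality on $K\times B$ for the operator $(v,\Phi)$, evaluated at $(x,\lambda(x,u))$, has a solution $(x,u)$. Thus
$$\langle v,y-x\rangle\ge0\quad(y\in K),\qquad\langle\Phi,u'-u\rangle\ge0\quad(u'\in B).$$
If $\Phi\ne0$, then $u=-\Phi/\|\Phi\|\in\partial B$, and (2) gives $\|\Phi\|\le\varepsilon$. Letting $\varepsilon\to0$ and using the compactness of $K\times\Lambda$, we obtain (1).

*Case (b).* Write $r=p^s$, and let $\Gamma=(\mathbb Z/p)^s$ act simply transitively on $[r]$. It acts freely on $\Lambda$, and it has no nonzero fixed vector in $E$. The mod $p$ Euler class of such a representation is nonzero in $H^m(B\Gamma;\mathbb F_p)$; see Ref. 3, Section 10. Since $\Lambda$ is $(m-1)$-connected, this group injects into $H^m(\Lambda/\Gamma;\mathbb F_p)$. Hence the bundle $\xi=\Lambda\times_\Gamma E$ has nonzero Euler class.

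Let $\rho$ be the metric projection onto $K$, and let $D$ be a ball about $0$ containing $K$ in its interior. The formula
$$(x,\lambda)\mapsto\Big(x-\rho\big(\rho(x)-v(\rho(x),\lambda)\big),\ \Phi(\rho(x),\lambda)\Big)$$
defines a section of $\mathbb R^d\oplus\xi$ over $D\times(\Lambda/\Gamma)$. Over $\partial D\times(\Lambda/\Gamma)$, the linear homotopy to $(x,0)$ has no zeros. The relative Euler class of the section is therefore the cross product of a generator of $H^d(D,\partial D;\mathbb F_p)$ with the Euler class of $\xi$. This is nonzero, so the section has a zero. At a zero, $x\in K$ and (1) holds. □

**Theorem 2.1.** Assume (a) or (b). For $j\in[N]$, let $f_j:K\times K\to\mathbb R$ be continuous and quasiconvex in its second variable, with $f_j(x,x)=0$. Then there exist $x^*\in K$ and a partition of $[N]$ into nonempty sets $I_1,\dots,I_r$ such that, for each $k$,
$$\big(f_j(x^*,y)\big)_{j\in I_k}\notin-\operatorname{int}\mathbb R_+^{I_k},\qquad\text{for all }y\in K.$$

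**Proof.** Call a nonempty set $I\subset[N]$ *blocked at $x$* if some $y\in K$ satisfies $f_j(x,y)<0$ for all $j\in I$. In that case, fix such a point $y(x,I)$. Each $x$ has a closed neighborhood $V_x$ in $K$ on which all these finitely many strict inequalities persist, the points $y(x,I)$ being held fixed. Choose a finite cover $V_{x_1},\dots,V_{x_t}$ of $K$, and put
$$Z_j(x)=\{y(x_\nu,I):\ x\in V_{x_\nu},\ j\in I,\ I\text{ is blocked at }x_\nu\}.$$

By quasiconvexity, $f_j(x,\cdot)<0$ on $\operatorname{co}Z_j(x)$, so $x\notin\operatorname{co}Z_j(x)$. Therefore the convex set
$$S_j(x)=\{a\in\mathbb R^d:\langle a,y-x\rangle<0\text{ for all }y\in Z_j(x)\}$$
is nonempty. For $x'$ near $x$, we have $Z_j(x')\subset Z_j(x)$. Hence each $a\in S_j(x)$ belongs to $S_j(x')$ for all $x'$ near $x$. A partition of unity now gives a continuous selection $A_j(x)\in S_j(x)$.

Apply Lemma 2.1, let $I_k$ be the support of $\lambda^k$, and choose $\nu$ with $\bar x\in V_{x_\nu}$. If $I_k$ were blocked at $x_\nu$, then $y=y(x_\nu,I_k)$ would satisfy
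$$\langle v,y-\bar x\rangle=\sum_{j\in I_k}\lambda_j^k\langle A_j(\bar x),y-\bar x\rangle<0,$$
a contradiction. Take $x^*=x_\nu$, and add the unused indices to $I_1$. □

## 3. Nonexistence Results

In this section, $r$ is not a prime power. Fix $n\ge1$, and let $\Delta\subset\mathbb R^n$ be the simplex of probability vectors.

A tuple $(b_1,\dots,b_n)$ of vectors is *balanced* if $[n]$ can be split into $r$ sets $I_1,\dots,I_r$, possibly empty, for which the sums $\sum_{j\in I_k}b_j$ are all equal. We shall construct unbalanced tuples in $\mathbb R^4$ that depend continuously on $\mu\in\Delta$, with $b_j=0$ whenever $\mu_j=0$. The essential point is that the dimension $4$ does not depend on $n$.

Let $\mathcal P$ be the set of nonempty subsets of $[n]$, ordered by inclusion. For $J\in\mathcal P$, define
$$L_J=\Big\{b\in\mathbb C^n:\ \sum_jb_j=1,\ \ b_j=0\text{ for }j\notin J\Big\},$$
$$F_J=\{b\in L_J:\ b\text{ is not balanced}\},$$
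$$M_J=\Big\{b\in L_J:\ 1-r\sum_{j\in I}b_j\ne0\text{ for all }I\subset J\Big\}.$$
These sets increase with $J$, so they form diagrams on $\mathcal P$. For a balanced point of $L_J$, every group has sum $1/r$. Hence $M_J\subset F_J$.

The set $M_J$ is the complement of finitely many affine hyperplanes in $L_J$, so it is nonempty and connected. The set $F_J$ is the complement of finitely many affine subspaces of complex codimension $r-1\ge5$. It is therefore $2$-connected and has the homotopy type of a finite complex.

**Lemma 3.1.** Let $\kappa$ be $\mathbb Q$ or $\overline{\mathbb F}_p$, where $p$ is any prime. There are algebra maps $\mathcal C^*(F_J;\kappa)\to\kappa$ that are natural in $J\in\mathcal P$.

**Proof.** By restriction of cochains, it suffices to treat $M_J$ in place of $F_J$. For $\kappa=\mathbb Q$, Lemma 1.3 gives the natural maps
$$\mathcal C^*(M_J;\mathbb Q)\simeq H^*(M_J;\mathbb Q)\to H^0(M_J;\mathbb Q)=\mathbb Q.$$

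Now fix $p$. Since $r$ is not a power of $p$, it has a prime divisor $\ell\ne p$. Let $R\subset\overline{\mathbb Q}$ be a strict henselization of $\mathbb Z_{(\ell)}$. Its maximal ideal is $\ell R$, and its residue field is $\overline{\mathbb F}_\ell$. Put
$$R_J=R[b_j:j\in J]\Big/\Big(\sum_{j\in J}b_j-1\Big),$$
a polynomial ring over $R$ in $|J|-1$ variables. Let $R_J^h$ be its henselization along the ideal $(\ell)$, and set
$$W_J=\operatorname{Spec}\big(R_J^h\otimes_R\overline{\mathbb Q}\big).$$
For $J\subset J'$, setting the additional variables equal to zero gives a map $R_{J'}\to R_J$. Henselization is functorial, so the $W_J$ form a strictly commutative diagram of schemes on $\mathcal P$.

The element $\ell$ lies in the Jacobson radical of $R_J^h$, and $\ell$ divides $r$. Hence every element $1-r\sum_{j\in I}b_j$ is a unit of $R^h_J$. Regarding $M_J$ as a variety over $\overline{\mathbb Q}$, we obtain morphisms
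$$W_J\to M_J\tag{3}$$
that commute with the maps of the two diagrams.

We claim that $W_J$ is $p$-acyclic. Let $g:W_J\to\operatorname{Spec}R_J^h$ be the projection, which is affine, and let
$$Z=\operatorname{Spec}(R_J^h/\ell)=\operatorname{Spec}(R_J/\ell).$$
Thus $Z$ is an affine space over $\overline{\mathbb F}_\ell$. At a geometric point of $Z$, the rings $R_J^h$ and $R_J$ have the same strict local ring $\mathcal O$. The stalk of the higher direct image $R^tg_*\mathbb F_p$ at that point is
$$H^t\big(\operatorname{Spec}(\mathcal O\otimes_R\overline{\mathbb Q}),\mathbb F_p\big).$$
By Lemma 1.4(iii), the restriction of $R^tg_*\mathbb F_p$ to $Z$ is the constant sheaf $\mathbb F_p$ for $t=0$, and is zero for $t>0$. By Lemma 1.4(iv) and (ii), the group $H^s(\operatorname{Spec}R_J^h,R^tg_*\mathbb F_p)$ is therefore $\mathbb F_p$ for $s=t=0$, and zero otherwise. The Leray spectral sequence proves the claim.

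Consequently, the unit $\mathbb F_p\to R\Gamma(W_J,\mathbb F_p)$ is a natural equivalence. Lemma 1.4(i) and (3) give natural algebra maps
$$\mathcal C^*(M_J;\mathbb F_p)\simeq R\Gamma(M_J,\mathbb F_p)\to R\Gamma(W_J,\mathbb F_p)\simeq\mathbb F_p.$$
Since $M_J$ has the homotopy type of a finite complex, extending scalars to $\overline{\mathbb F}_p$ completes the proof. □

**Theorem 3.1.** Let $r$ not be a prime power, and let $n\ge1$. There are polynomial maps $a_1,\dots,a_n:\mathbb R^n\to\mathbb R^4$ such that the tuple $\big(\mu_ja_j(\mu)\big)_{j\in[n]}$ is unbalanced for every $\mu\in\Delta$.

**Proof.** By Lemma 1.2, the maps of Lemma 3.1 give natural base points in the diagram of rationalizations $(F_J)_{\mathbb Q}$ and in each diagram of $p$-completions $(F_J)^\wedge_p$. Taking homotopy fibers over these base points, we obtain diagrams
$$P_J=\operatorname{hofib}\big(F_J\to(F_J)_{\mathbb Q}\big),\qquad Q_J=\operatorname{hofib}\Big(F_J\to\prod_p(F_J)^\wedge_p\Big),$$
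with natural maps $P_J\to F_J$ and $Q_J\to F_J$. No compatibility between the base points for different fields is required.

Since $F_J$ is $2$-connected, both fibers are nonempty and simply connected. The groups $\pi_i(F_J)$ are finitely generated. The exact homotopy sequences show that $\pi_i(P_J)$ is a torsion group and that
$$\pi_i(Q_J)\cong\pi_{i+1}(F_J)\otimes(\widehat{\mathbb Z}/\mathbb Z),\qquad\text{where }\widehat{\mathbb Z}=\prod_p\mathbb Z_p.$$
The latter group is a rational vector space. It follows that the reduced integral homology groups of $P_J$ are torsion groups, and that those of $Q_J$ are rational vector spaces (Ref. 14).

Both the tensor product and the Tor of a torsion group with a rational vector space vanish. By the Künneth formula, the join $P_J*Q_J$ is acyclic. It is also simply connected, so it is weakly contractible.

Let $G_J$ be the space of unbalanced tuples $b\in(\mathbb C^2)^n$ with $b_j=0$ for $j\notin J$. The formula
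$$(b',b'',t)\mapsto\big(((1-t)b_j',\,tb_j'')\big)_{j\in[n]}$$
defines a natural map $F_J*F_J\to G_J$, since at least one of the two coordinate tuples is unbalanced. We thus have a map from the diagram $(P_J*Q_J)$ of weakly contractible spaces to the diagram $(G_J)$. Hence the homotopy limit of $(G_J)$ is nonempty.

By the Bousfield–Kan formula (Ref. 21, Chapter XI), a point of this homotopy limit is a strictly compatible family of continuous maps from the order complexes of the posets $\{J'\in\mathcal P:J'\subset J\}$ to the spaces $G_J$. That order complex is the barycentric subdivision of the face of $\Delta$ spanned by $J$. We have therefore obtained a continuous map
$$b:\Delta\to(\mathbb R^4)^n$$
such that $b(\mu)$ is never balanced and $b_j(\mu)=0$ whenever $\mu_j=0$.

The balanced tuples form a closed set, which has positive distance from the compact set $b(\Delta)$. Since $b_j$ vanishes where $\mu_j=0$, the functions $\mu_jb_j(\mu)/(\mu_j+\delta)$ converge uniformly to $b_j$ as $\delta\downarrow0$. Fix a small $\delta$, and let $a_j$ be a sufficiently close polynomial approximation of $b_j/(\mu_j+\delta)$ on $\Delta$. □

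**Theorem 3.2.** Let $r$ not be a prime power, and let $d\ge4$. There exist a compact convex set $K\subset\mathbb R^d$ and a family of $r(d-3)$ polynomials, strongly convex on $K$, that is not $r$-solvable.

**Proof.** Put $n=d-3$, and take $a_1,\dots,a_n$ from Theorem 3.1. Let $K=\Delta\times D$, where $D$ is the unit ball of $\mathbb R^4$. We identify the affine hull of $K$ with $\mathbb R^d$. Let $e_1,\dots,e_n$ be the vertices of $\Delta$. For $j\in[n]$, define
$$\varphi_{j1}(x,z)=\tfrac12\|x-e_j\|^2+\tfrac12\|z\|^2-\varepsilon\langle z,a_j(x)\rangle,$$
$$\varphi_{ji}(x,z)=\tfrac12\|x-e_j\|^2+\tfrac12\|z\|^2,\qquad i=2,\dots,r.$$
Let $\alpha$ bound all the $\|a_j\|$ on $\Delta$. For small $\varepsilon>0$, these $rn$ polynomials are strongly convex on $K$, and $\varepsilon\alpha\le1$.

Suppose that the family is $r$-solvable for a sequence $\varepsilon\downarrow0$. By Lemma 1.1, for each such $\varepsilon$ there are a point $(x,z)\in K$ and probability vectors $\lambda^1,\dots,\lambda^r$ on $[n]\times[r]$, with disjoint supports, such that $(x,z)$ minimizes every sum $\sum_{j,i}\lambda^k_{ji}\varphi_{ji}$. Put
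$$\mu_j^k=\sum_i\lambda^k_{ji},\qquad c^k(x)=\sum_j\lambda^k_{j1}a_j(x).$$
Up to a constant, the $k$th sum equals
$$\tfrac12\|x-\mu^k\|^2+\tfrac12\|z\|^2-\varepsilon\langle z,c^k(x)\rangle.$$
Minimality in $z$ gives $z=\varepsilon c^k(x)$. Comparison with the point $(\mu^k,0)$ then gives $\|x-\mu^k\|\le\|z\|$. Hence
$$c^1(x)=\dots=c^r(x),\qquad\|x-\mu^k\|\le\varepsilon\alpha.$$

Pass to a subsequence along which $x$ and all the $\lambda^k$ converge, and keep the same notation for the limits. The supports remain disjoint, all the $\mu^k$ equal one point $\mu$, and $c^1(\mu)=\dots=c^r(\mu)$.

If $\mu_j>0$, each of the $r$ disjoint supports meets the $r$-element set $\{j\}\times[r]$. Each therefore meets it in exactly one point, and that point has weight $\mu_j$. It follows that the sets $I_k=\{j:\lambda^k_{j1}>0\}$ partition the support of $\mu$, and that
$$\sum_{j\in I_k}\mu_ja_j(\mu)=c^k(\mu).$$
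Adding the indices with $\mu_j=0$ to $I_1$ shows that $(\mu_ja_j(\mu))_j$ is balanced, contrary to Theorem 3.1. Thus the family is not $r$-solvable for any sufficiently small $\varepsilon>0$. □

**Remark 3.1.** These criteria are arbitrarily small polynomial perturbations of squared Euclidean distances. If $r$ is not a prime power and $d\ge4r$, the weak efficiency form of Tverberg's theorem is therefore destroyed by such perturbations.

**Proof of Theorem 1.1.** The upper bounds follow from Theorem 2.1 with $f_j(x,y)=\varphi_j(y)-\varphi_j(x)$. Part (iii) is Theorem 3.2.

For the lower bound in (i) and (ii), let $K$ be a $d$-simplex, and take $r-1$ copies of the squared distance to each vertex. By Lemma 1.1, the weakly efficient set of a group is the face spanned by its vertices. A common point has a positive barycentric coordinate, and the corresponding vertex would have to occur in all $r$ groups. This is impossible. □

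## 4. Applications

Given $A_1,\dots,A_N:K\to\mathbb R^d$ and a partition of $[N]$ into nonempty sets $I_1,\dots,I_r$, consider the system of vector variational inequalities on the common set $K$. It asks for $\bar x\in K$ such that, for each $k$,
$$\big(\langle A_j(\bar x),y-\bar x\rangle\big)_{j\in I_k}\notin-\operatorname{int}\mathbb R_+^{I_k},\qquad\text{for all }y\in K.\tag{4}$$

**Corollary 4.1.** If the $A_j$ are continuous and (a) or (b) holds, then (4) is solvable for some partition. If $r$ is not a prime power and $d\ge4$, there exist $K$ and $r(d-3)$ polynomial gradient operators, strongly monotone on $K$, for which (4) is unsolvable for every partition.

**Proof.** The first assertion follows from Lemma 2.1. For the second, take the gradients of the functions in Theorem 3.2. By convexity, $\varphi_j(y)<\varphi_j(\bar x)$ implies $\langle\nabla\varphi_j(\bar x),y-\bar x\rangle<0$. A solution of (4) would therefore solve (SVOP). □

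A continuous map from a simplex to $\mathbb R^d$ is an *almost $r$-embedding* if the images of any $r$ pairwise disjoint faces have no common point. When $r$ is not a prime power, Ref. 11 gives such maps for simplices with
$$r(d+1)-r\Big\lceil\frac{d+2}{r+1}\Big\rceil-1$$
vertices. Blagojević, Frick, and Ziegler (Ref. 10, Conjecture 5.5) conjectured that the largest possible number is $r(d+1)-1$ when $d>r$. The next result exceeds the bound of Ref. 11 for $d\ge3r+2$, and it is within $4r$ of the conjectured value.

**Corollary 4.2.** If $r$ is not a prime power and $d\ge4$, the simplex with $r(d-3)$ vertices has an almost $r$-embedding in $\mathbb R^d$ all of whose fibers are convex.

**Proof.** Take the functions of Theorem 3.2. For a probability vector $\lambda$, let $h(\lambda)$ be the minimizer of $\sum_j\lambda_j\varphi_j$ on $K$. It is unique by strong convexity, so $h$ is continuous. A common minimizer of two weighted sums also minimizes their convex combinations, so the fibers of $h$ are convex. By Lemma 1.1, $h$ maps each face onto the weakly efficient set of the corresponding group. Theorem 3.2 now shows that the images of $r$ pairwise disjoint faces have no common point. □
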